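# Affine Model Transformation via a Three-Point Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Many transfer learning methods transform the target output with source features, fit a regression model, and transform the prediction back. Minami, Fukumizu, Hayashi and Yoshida proved that if this procedure is consistent under the squared loss for every target distribution, then the two transformations are affine and inverse to each other. Existing proofs of this fact and its classical relatives first derive a functional equation and then solve it. This note gives a proof in which there is no functional equation to solve. For a suitable three-point distribution, the consistency condition is already an explicit formula for the model transformation on the whole real line. The proof needs no calculus and no case distinction, and it yields the full theorem without the differentiability assumption.

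## 1 Introduction

Hypothesis transfer learning (HTL) reuses a model from a source domain to ease a regression task for which few samples are available. A typical procedure subtracts the source prediction from the output and learns the residual [1]. Du et al. [2] replaced the subtraction by a general transformation function. They observed that linear transformations can be undone without bias, whereas nonlinear ones generally cannot.

Minami et al. [3] turned this observation into a characterization. Their main result, Theorem 2.4 of [3], states that consistency for all target distributions forces the model transformation to be affine. It is the basis of their model class $g_1(f_s)+g_2(f_s)\,g_3(x)$, called the affine model transfer. Their proof differentiates the consistency condition along a mixture of two arbitrary densities and then applies a variational argument. A shorter, classical route passes through Jensen's functional equation [4].

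This note proves the theorem by direct substitution. The idea is to use the three terms of the quarter-square identity
$$
4g+(g-1)^2-(g+1)^2=0 \tag{1}
$$
to define a probability distribution. Eq. (1) says that the points $g,\,1,\,-1$, weighted by $4,\,(g-1)^2,\,(g+1)^2$, have mean zero. Consistency for this distribution expresses the model transformation as a polynomial of degree at most two, and an invertible such polynomial is affine.

The contributions are the following:

- Theorem 2.4 of [3] is proved at full strength from point masses and Eq. (1), without any external result.
- The same weights determine all consistent pairs of transformations when neither differentiability nor invertibility is assumed.

## 2 Transfer Learning via Transformation Function

### 2.1 Affine Model Transfer

We use the setting of [3]. Inputs lie in $\mathcal X$, outputs lie in $\mathcal Y\subset\mathbb R$, and each input $x$ has source features $f_s=f_s(x)\in\mathcal F_s$. An HTL procedure is specified by a data transformation $\phi:\mathcal Y\times\mathcal F_s\to\mathbb R$ and a model transformation $\psi:\mathbb R\times\mathcal F_s\to\mathcal Y$. Write $\phi_{f_s}=\phi(\cdot,f_s)$ and $\psi_{f_s}=\psi(\cdot,f_s)$. At the population level, the procedure has three steps:

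1. Replace the output $Y$ by $\phi_{f_s}(Y)$.
2. Fit it by least squares, which gives $g^*(x)=\mathbb E[\phi_{f_s}(Y)\mid X=x]$.
3. Predict $\psi_{f_s}(g^*(x))$.

The hypotheses of [3] are listed below with their original numbers.

**Assumption 2.1 (Differentiability).** Each $\phi_{f_s}$ is differentiable.

**Assumption 2.2 (Invertibility).** Each $\psi_{f_s}$ has an inverse.

**Assumption 2.3 (Consistency).** Every target distribution $p_t(x,y)$ and every $x\in\mathcal X$ satisfy
$$
\psi_{f_s}\bigl(\mathbb E_{p_t}[\phi_{f_s}(Y)\mid X=x]\bigr)=\mathbb E_{p_t}[Y\mid X=x].
$$

As in [3], $f_s$ stands for the feature value of an input $x$, and target distributions may have atoms. Assumption 2.3 is understood to apply whenever its expectations exist. We will invoke it only for finitely supported distributions.

**Theorem 2.4** (Minami et al. [3], without Assumption 2.1). *Let Assumptions 2.2 and 2.3 hold. Then there are functions $g_1$ and $g_2$ such that*
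$$
\text{(i)}\quad \psi_{f_s}^{-1}=\phi_{f_s},
\qquad\qquad
\text{(ii)}\quad \psi_{f_s}(g)=g_1(f_s)+g_2(f_s)\cdot g\quad\text{for all } g\in\mathbb R .
$$

Section B.1 of the Supplementary Material contains the complete proof. It relies on two features of the weights in Eq. (1). They are squares, so they define a distribution wherever $g$ lies on the real line. In addition, the weight at the moving point $g$ is constant, so the resulting expression for $\psi_{f_s}(g)$ is a polynomial.

### 2.2 Relation to Existing Proofs

The one-line proof of (i) by point masses is taken from [3]. The simplification concerns (ii). Given (i), this part says that a function which commutes with expectation is affine, a fact that is much older than HTL.

For continuous, strictly monotone functions, it is the uniqueness theorem for generators of quasi-arithmetic means, associated with Knopp and Jessen. Hardy, Littlewood and Pólya [4, Theorem 83] prove it with two-point distributions. Stroock [5] treats continuous functions by mollification and a second derivative. Zhao et al. [6, Theorem 1] obtain a version for target transformations in regression by citing the solution of Jensen's equation. The viewpoint of holding the mean fixed appears in Hoeffding's description of the unbiased estimators of zero under moment constraints [7].

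Table 1 compares the arguments. The two-point argument needs no regularity if it is written carefully, and it is the simplest earlier proof that we know. Section A records it in that form.

**Table 1.** Routes from consistency to the affine form.

| Proof | What consistency provides | Remaining work |
|---|---|---|
| Minami et al. [3] | An integral identity for mixtures of arbitrary densities | Differentiate in the mixing rate, then apply a variational argument |
| Stroock [5] | Convolution and midpoint identities | Deduce smoothness, then compute the second derivative as a limit |
| Zhao et al. [6] | Jensen's equation | Cite its solution for measurable or locally bounded functions |
| Two-point argument ([4], Section A) | A functional equation in three variables | Pass from segments to the line by cases or by patching |
| Section B.1 | A polynomial formula for $\psi_{f_s}$ on all of $\mathbb R$ | Note that a parabola is not injective |

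The two-point argument is already short, so the gain over it is a single stage: the functional equation, and the case analysis that solves it, are no longer needed. The identity (1) is classical. Our contribution is its use as a test distribution, which we have not found in earlier work.

## 3 Further Theoretical Results

In this section, we drop Assumption 2.2 as well. The same weights then give a complete description of the consistent pairs.

**Theorem 3.1.** *Suppose that $\mathcal Y$ has at least two points. Then Assumption 2.3 holds if and only if $\mathcal Y$ is an interval and there are functions $g_1$ and $g_2$, with $g_2$ nowhere zero, such that*
$$
\phi_{f_s}(y)=\frac{y-g_1(f_s)}{g_2(f_s)}\quad (y\in\mathcal Y),
\qquad
\psi_{f_s}(g)=g_1(f_s)+g_2(f_s)\cdot g\quad \bigl(g\in\phi_{f_s}(\mathcal Y)\bigr).
$$

The proof is in Section B.2 and is not needed for Theorem 2.4. If $\mathcal Y=\mathbb R$, then $\phi_{f_s}(\mathcal Y)=\mathbb R$, so Assumptions 2.1 and 2.2 both follow from consistency.

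For a general $\mathcal Y$, invertibility cannot be removed from Theorem 2.4. For example, take $\mathcal Y=[0,1]$, $\phi_{f_s}(y)=y$ and $\psi_{f_s}(g)=\min\{1,\max\{0,g\}\}$. This pair is consistent, but $\psi_{f_s}$ is not affine on $\mathbb R$.

## 4 Conclusions

The affine form of a consistent model transformation can be read off from one explicit family of three-point distributions. This replaces the variational argument of [3], and the functional equation of the classical proof, by a substitution. The calculation also shows what each hypothesis does. Differentiability is unnecessary, and invertibility serves only to control the model transformation at values that the population regression never produces.

## References

[1] I. Kuzborskij and F. Orabona, "Stability and hypothesis transfer learning," in *International Conference on Machine Learning*, 2013.

[2] S. S. Du, J. Koushik, A. Singh, and B. Póczos, "Hypothesis transfer learning via transformation functions," in *Advances in Neural Information Processing Systems*, 2017. arXiv:1612.01020.

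[3] S. Minami, K. Fukumizu, Y. Hayashi, and R. Yoshida, "Transfer learning with affine model transformation," in *Advances in Neural Information Processing Systems*, 2023. arXiv:2210.09745.

[4] G. H. Hardy, J. E. Littlewood, and G. Pólya, *Inequalities*. Cambridge University Press, 1934.

[5] D. W. Stroock, "Integral functionals of probability measures that depend only on the mean," arXiv:2301.01195, 2023.

[6] M. Zhao, Z. Li, Z. Miao, X. Zhang, D. Leng, Y. Niu, and K. Gai, "PIT-SUN: A deployable empirical marginal transform framework with expectation-consistent recovery for regression in recommender systems," arXiv:2607.08202, 2026.

[7] W. Hoeffding, "Some incomplete and boundedly complete families of distributions," *The Annals of Statistics*, vol. 5, no. 2, pp. 278–291, 1977.

---

# Supplementary Material

Throughout, we fix $x$ and abbreviate $\phi_{f_s}$ and $\psi_{f_s}$ to $\phi$ and $\psi$. Applied to target distributions with $X\equiv x$, Assumption 2.3 states that
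$$
\psi\bigl(\mathbb E\,\phi(Y)\bigr)=\mathbb E\,Y \tag{S.1}
$$
for every random variable $Y$ with finitely many values in $\mathcal Y$. When listed values of a random variable coincide, their probabilities are added.

## A The Classical Perspective on Affine Model Transfer

This section is included only for comparison. Once $\phi=\psi^{-1}$ is known, applying Eq. (S.1) to a variable with values $\psi(u)$ and $\psi(v)$ gives
$$
\psi\bigl((1-t)u+tv\bigr)=(1-t)\psi(u)+t\psi(v)\qquad(u,v\in\mathbb R,\ 0\le t\le1).
$$
Because $t$ must be a probability, the substitution that determines $\psi(g)$ depends on the position of $g$:
$$
(u,v,t)=
\begin{cases}
(g,\ 1,\ g/(g-1)), & g<0,\\
(0,\ 1,\ g), & 0\le g\le 1,\\
(0,\ g,\ 1/g), & g>1.
\end{cases}
$$
Each case rearranges to $\psi(g)=(1-g)\psi(0)+g\psi(1)$. Variants of this argument sort three given points, patch affine formulas on overlapping intervals, or compare slopes on the two sides of the origin. Each of them uses the relative position of the points, which plays no role in Section B.1.

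## B Proofs

### B.1 Proof of Theorem 2.4

*Proof.* (i) A constant $Y=y$ in Eq. (S.1) gives $\psi(\phi(y))=y$ for every $y\in\mathcal Y$. Since $\psi$ is invertible, $\phi=\psi^{-1}$.

(ii) For $g\in\mathbb R$, let $Z$ take the values $g,\ 1,\ -1$ with probabilities proportional to $4,\ (g-1)^2,\ (g+1)^2$. These weights sum to $2g^2+6$, and $\mathbb E Z=0$ by Eq. (1). For $Y=\psi(Z)$ we have $\phi(Y)=Z$, so Eq. (S.1) reads $\psi(0)=\mathbb E\,\psi(Z)$, that is,
$$
4\,\psi(g)=(2g^2+6)\,\psi(0)-(g-1)^2\,\psi(1)-(g+1)^2\,\psi(-1).
$$
Thus $\psi$ is a polynomial of degree at most two. Being injective on $\mathbb R$, it has degree one. Its two coefficients are the required $g_1(f_s)$ and $g_2(f_s)$. $\square$

### B.2 Proof of Theorem 3.1

*Proof.* Suppose that Assumption 2.3 holds. Since $\psi$ takes values in $\mathcal Y$, Eq. (S.1) shows that $\mathcal Y$ contains all convex combinations of its points. Hence $\mathcal Y$ is an interval. Constant variables give $\psi(\phi(y))=y$, so $\phi$ is injective.

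Choose distinct $y_+,y_-\in\mathcal Y$, write $\phi(y_\pm)=m\pm d$ with $d\neq0$, and put $c=\psi(m)$. Given $y\in\mathcal Y$, set $t=(\phi(y)-m)/d$. Let $Y$ take the values $y,\ y_+,\ y_-$ with probabilities proportional to $4,\ (t-1)^2,\ (t+1)^2$. Eq. (1) gives $\mathbb E\,\phi(Y)=m$, so $\mathbb EY=c$ by Eq. (S.1). In other words,
$$
4(y-c)+(t-1)^2(y_+-c)+(t+1)^2(y_--c)=0. \tag{S.2}
$$
At $y=y_+$ we have $t=1$, and Eq. (S.2) gives $c=(y_++y_-)/2$. With this value of $c$, Eq. (S.2) reduces to $y-c=t\,(y_+-y_-)/2$. Therefore, for all $y\in\mathcal Y$,
$$
\psi(\phi(y))=y=a+b\,\phi(y),
\qquad\text{where}\quad b=\frac{y_+-y_-}{2d}\neq0,\quad a=c-bm .
$$
Both formulas of the theorem follow with $g_1(f_s)=a$ and $g_2(f_s)=b$.

Conversely, suppose that $\mathcal Y$ is an interval and that the two formulas hold. Any integrable $Y$ with values in $\mathcal Y$ has $\mathbb EY\in\mathcal Y$, and hence
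$$
\psi\bigl(\mathbb E\,\phi(Y)\bigr)=\psi\bigl(\phi(\mathbb EY)\bigr)=\mathbb EY .
$$
Applying this to the conditional law of $Y$ given $X=x$ yields Assumption 2.3. $\square$
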